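# On Re-weighted Multi-Attempt Approximation of Mixed Logit Choice and Its Optimal Error Rate

Claude

*Autonomous unpublished manuscript*

The $k$-attempt model of Chung, Ahn and Jasin approximates a mixed logit choice probability using customers' first $k$ preferences. Its relative error is at most $u^k$ when the unavailable products carry at most a fraction $u<1$ of each segment's preference weight. We show that the same parameters support a faster rate. Multiplying each attempt by a weight that depends only on $k$ and $u$ reduces the relative error to at most $C(u/(2-u))^k$, where $C$ is an absolute constant. We also prove a matching lower bound: for every $k$ and $u$, once the number of products is large enough, no rule based on the distribution of top-$k$ lists can improve this worst-case guarantee by more than an absolute constant factor. The re-weighted choice probability is linear in the parameters, so the associated assortment problem with linear constraints is a mixed integer linear program.

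*Key words:* mixed logit; multi-attempt model; minimax error; conformal mapping; assortment optimization

## 1. Introduction

A firm that plans an assortment must predict what customers will buy when their preferred products are missing. Mixed logit models can approximate any random utility model (McFadden and Train 2000), but they are hard to estimate and to optimize. This has led to approximations that use only the top of each customer's preference list. The exogenous demand model (see Kök and Fisher 2007) uses first and second choices. So does the Markov chain model of Blanchet et al. (2016), whose error bound under mixed logit is of second order in the weight of the missing products.

The work closest to ours is Chung et al. (2016, 2019). Their $k$-attempt model follows a customer through her first $k$ preferences. Let $u_{\max}(\bar S)$ be the largest share of preference weight that any segment places on the products missing from an offer set $S$. Theorem 1 of Chung et al. (2016) states that the $k$-attempt probability $\hat\pi_k$ and the true probability $\pi$ satisfy
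$$\big(1-u_{\max}(\bar S)^k\big)\,\pi(i,S)\le\hat\pi_k(i,S)\le\pi(i,S).\tag{1}$$
They also propose a re-scaled model, which is more accurate in their experiments but has no better worst-case rate (see Section 2.1). We know of no earlier guarantee from these parameters with a smaller exponential base than (1).

Other work asks what limited choice data can determine. Farias et al. (2013) and Scheid et al. (2026) bound unobserved quantities by linear programs over all models that fit the data. Chierichetti et al. (2024) show that choices from sets of size $\Theta(\sqrt n)$ are necessary and sufficient to predict a random utility model on $n$ items to small constant error. Our question is how fast the uncertainty shrinks as more of the preference list is revealed.

**Our contribution.** Suppose that $u_{\max}(\bar S)\le u<1$, and put
$$\rho=\rho(u)=\frac{u}{2-u}<u.$$
When the numbers of products and segments are unrestricted, we show that the smallest worst-case relative error attainable from top-$k$ data lies between $c\rho^k$ and $C\rho^k$, with absolute constants $c,C>0$. The upper bound (Theorem 1) is attained by a *re-weighted* $k$-attempt model. The lower bound (Theorem 2) applies to every rule, linear or not.

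For $u=1/2$, the rate improves from $2^{-k}$ to $3^{-k}$. As $u\to1$, the ratio $\log\rho/\log u$ tends to 2, so high accuracy needs about half as many attempts. We do not evaluate $C$, and (1) may be the smaller bound for small $k$. Proposition 1 gives explicit constants at the cost of a factor linear in $k$. Corollary 1 attains the optimal rate without knowledge of $u$.

Several ingredients are classical. Re-weighting a series through an exterior conformal map is the idea behind semi-iterative methods (Eiermann et al. 1985). Up to a Möbius transformation, our curve is the Szegő-type curve that Janson and Norfolk (2009) study for truncated binomial expansions. The lower bound uses the duality between polynomial approximation and matching moments, as in Linial and Nisan (1990). Our task is to show that this curve governs logit sampling without replacement for all preference weights, and to obtain estimates uniform in $k$ and $u$.

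## 2. Choice Approximation Models

Let $\mathcal N=\{1,\dots,n\}$ be the products and $0$ the no-purchase alternative. For an offer set $S$, write $S_0=S\cup\{0\}$ and $\bar S=\mathcal N\setminus S$. The true model is a finite mixture of multinomial logit (MNL) models. Segment $m$ has probability $\theta_m$ and positive weights $u_{0m},\dots,u_{nm}$ that sum to one. For $i\in S_0$,
$$\pi(i,S)=\sum_m\theta_m\pi_m(i,S),\qquad \pi_m(i,S)=\frac{u_{im}}{\sum_{j\in S_0}u_{jm}},\qquad u_{\max}(\bar S)=\max_m\sum_{j\in\bar S}u_{jm}.$$
Given $u\in(0,1)$, we use
$$s=1-u,\qquad \beta=1/u,\qquad \kappa=s/u=\beta-1,\qquad \rho=\frac{1-s}{1+s}.$$
The letters $c,C$ denote positive absolute constants that may change between occurrences. The imaginary unit is $\mathrm i$.

### 2.1. Multi-Attempt Model

Let $\lambda_{Ji}$ be the probability that $J$ is exactly the set of alternatives a customer prefers to $i$. Define
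$$\alpha_l(i,S)=\sum_{J\subseteq\bar S,\ |J|=l}\lambda_{Ji}.$$
The $k$-attempt model is $\hat\pi_k=\sum_{l<k}\alpha_l$.

Let $K$ be the number of unavailable products that a customer prefers to her eventual choice. A ranking in segment $m$ is the order of independent exponential clocks with rates $u_{jm}$. The identity of the first clock to ring in $S_0$ is independent of its time, and hence of $K$. For any weights $\omega_l$, it follows that
$$\sum_l\omega_l\alpha_l(i,S)=\sum_m\theta_m\pi_m(i,S)\,\mathbb E_m[\omega_K].\tag{2}$$
To bound the relative error, it therefore suffices to bound $|1-\mathbb E[\omega_K]|$ in a single segment.

Fix a segment and let $v_j=u_{jm}/\sum_{i\in S_0}u_{im}$ for $j\in\bar S$. If $u_{\max}(\bar S)\le u$, then $\sum_jv_j\le1/\kappa$. Conditioning on the first ringing time in $S_0$ gives
$$G(z):=\mathbb E[z^K]=\int_0^\infty e^{-t}\prod_{j\in\bar S}\big(z+(1-z)e^{-v_jt}\big)\,dt.\tag{3}$$

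A faster rate requires a new model. If a segment spreads weight $u$ evenly over many unavailable products, then $P(K\ge k)\to u^k$, so (1) is tight. Now let this segment be small and contain almost all buyers of product $i$, and let the other customers put negligible weight on $\bar S$. The re-scaling denominator $\sum_{j\in S_0}\hat\pi_k(j,S)$ then tends to one. Thus the re-scaled model also has worst-case relative error at least $u^k$.

### 2.2. Re-weighted Multi-Attempt Model

The weights come from a conformal map. Using principal branches, define
$$w(x)=\frac xu\Big(\frac{1-x}{s}\Big)^{\kappa},\qquad \psi(\eta)=2\arctan(s\eta),\qquad \varphi(\eta)=\beta\psi(\eta)-2\kappa\arctan\eta.$$
The function $\varphi$ increases from $-\pi$ to $\pi$ on the real line, with
$$\varphi'(\eta)=\frac{2\kappa}{1+s^2\eta^2}-\frac{2\kappa}{1+\eta^2}=\frac{2s(1+s)\eta^2}{(1+\eta^2)(1+s^2\eta^2)}.\tag{4}$$

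**Lemma 1.** *There is a rectifiable Jordan curve $\Gamma$, symmetric about the real axis and meeting it only at $u$ and at one negative point, with the following properties. Its exterior, including $\infty$, has a conformal map $\xi$ onto the right half-plane that commutes with conjugation and extends homeomorphically to the boundary. This map satisfies*
$$\xi(u)=0,\qquad\xi(1)=1,\qquad\xi(\infty)=1/s.$$
*The point $x(\eta)$ with $\xi=\mathrm i\eta$ moves counterclockwise on $\Gamma$, and $w(x(\eta))=e^{\mathrm i\varphi(\eta)}$. For fixed $u$, $|x-u|$ is of order $|\xi|^{3/2}$ as $x\to u$.*

*Proof.* Consider the Schwarz–Christoffel map
$$\Lambda(x)=\log\frac xu+\kappa\log\frac{1-x}s,\qquad \Lambda'(x)=\frac{1-\beta x}{x(1-x)},$$
on the upper half-plane. As $x$ runs along the real axis, $\Lambda$ first traverses the line $\operatorname{Im}\Lambda=\pi$ leftwards. It then runs from $-\infty$ to $\Lambda(u)=0$ and back, and finally traverses $\operatorname{Im}\Lambda=-\kappa\pi$ rightwards. By the argument principle, $\Lambda$ maps conformally onto the strip between these lines, slit along $(-\infty,0]$.

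Let $\Gamma$ consist of $\Lambda^{-1}([0,\mathrm i\pi])$ and its reflection. The segment $[0,\mathrm i\pi]$ cuts off a left half-strip, which corresponds to the upper half of the interior of $\Gamma$. Call the remaining domain $\mathcal P$.

On the first quadrant, consider
$$\tilde\Lambda(\xi)=\beta\log\frac{1+s\xi}{1-s\xi}+\kappa\log\frac{1-\xi}{1+\xi},\qquad \tilde\Lambda'(\xi)=\frac{-2s(1+s)\xi^2}{(1-\xi^2)(1-s^2\xi^2)}.$$
It maps $(0,1)$, $(1,1/s)$ and $(1/s,\infty)$ monotonically onto $(-\infty,0)$, $\mathbb R-\mathrm i\kappa\pi$ and $(0,\infty)+\mathrm i\pi$, respectively. Also $\tilde\Lambda(\mathrm i\eta)=\mathrm i\varphi(\eta)$. It therefore traces $\partial\mathcal P$ once and maps the quadrant conformally onto $\mathcal P$.

Take $\xi=\tilde\Lambda^{-1}\circ\Lambda$ and extend it by reflection. Rectifiability at $u$ and the last assertion follow because $\Lambda$ has a double zero at $u$ and $\tilde\Lambda$ has a triple zero at $0$. ∎

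Set $\zeta=(1+s\xi)/(1-s\xi)$. This function has a simple pole at $x=\infty$, equals $1/\rho$ at $x=1$, and equals $e^{\mathrm i\psi(\eta)}$ on $\Gamma$. For a positive integer $q$, let
$$H_q=\Big(\frac{4\xi}{(1+\xi)^2}\Big)^q,\qquad \Phi=(\rho\zeta)^kH_q.$$
Note that $\Phi(1)=1$. Let $\omega_l$ be the coefficient of $x^l$ in the Laurent expansion of $\Phi(x)/(x-1)$ at infinity. These coefficients are real, and they vanish for $l\ge k$ because $\Phi=O(|x|^k)$. The *re-weighted $k$-attempt model* is
$$\hat\pi_{k,u}(i,S)=\sum_{l=0}^{k-1}\omega_l\,\alpha_l(i,S).$$
The weights can be computed by power series inversion, since $\Lambda=\tilde\Lambda$ gives
$$\zeta\Big(\frac{\rho\zeta-1}{\zeta-\rho}\Big)^s=\Big(\frac xu\Big)^u\Big(\frac{x-1}s\Big)^s\qquad(x>1).$$

**Two estimates.** For $x=x(\eta)$ with $\eta\ne0$, write
$$\sigma=\log\frac{1-x}{s}=a+\mathrm ib,\qquad A=\beta a.$$
Define the entire function
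$$W(z)=e^{\kappa z}(\beta-\kappa e^z),\qquad\text{so that}\qquad W'(z)=\kappa\beta e^{\kappa z}(1-e^z).$$
Along $\Gamma$ we have
$$W(\sigma)=e^{\mathrm i\varphi},\qquad 1-\beta x=\kappa(e^\sigma-1),\qquad \frac{dx}{x(1-x)}=\frac{\mathrm i\,d\varphi}{1-\beta x}.\tag{5}$$
Put
$$\delta=\frac{|\eta|}{1+\eta^2},\qquad f(t)=t\min\{1,(1-t)^2\}.$$
The letter $D$ denotes a quantity $C\delta^{-C}$ with an absolute constant $C\ge1$. It may increase between occurrences, and it never depends on $q$.

**Lemma 2.** *For every $\eta\neq0$:*

(i) $|b|<a$ *and* $|b|<\pi/2$;

(ii) $e^A\le D$, $\ 1/A\le D$, *and* $|\sigma|+|d\sigma/d\eta|\le uD$;

(iii) $|W((1-t)\sigma)|\le e^{-sf(t)/D}$ *for all $t\ge0$.*

*Proof.* (i) We have $|x|=ue^{-\kappa a}$ and $|1-x|=se^a$, so $a=0$ forces $x=u$. Since $a>0$ at the negative point of $\Gamma$, it is positive throughout $\Gamma\setminus\{u\}$. Hence $|x|<u$, which gives $|b|<\pi/2$.

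For real $\tau$, let $Y(\tau)=|W(\tau\sigma)|^2$, so that $Y(0)=Y(1)=1$. With $\gamma=\beta+\kappa$, differentiation gives $Y'=2\beta\kappa e^{\gamma a\tau}B$, where
$$B(\tau)=\gamma a(\cosh a\tau-\cos b\tau)-a\sinh a\tau+b\sin b\tau.$$
This function satisfies
$$B(0)=0,\qquad B'(0)=b^2-a^2,\qquad B''+b^2B=a(a^2+b^2)(\beta e^{-a\tau}+\kappa e^{a\tau}).$$
Let $h(\tau)=\sin(b\tau)/b$, read as $\tau$ if $b=0$. On $[0,1]$ it is increasing and lies between $2\tau/\pi$ and $\tau$. On this interval, $R=B/h$ satisfies
$$R'(\tau)=\frac1{h(\tau)^2}\int_0^\tau(B''+b^2B)h\ \ge\ \mu_0:=\frac{\beta a^3e^{-a}}{\pi}.$$
Write $Y'=\mu R$, where $\mu=2\beta\kappa e^{\gamma a\tau}h$ is increasing. Since $\int_0^1\mu R=0$,
$$a^2-b^2=-R(0)\ge\mu_0\frac{\int_0^1\tau\mu}{\int_0^1\mu}\ge\frac{\mu_0}2>0.\tag{6}$$

(ii) If $u\le1/2$, then $e^a\le(1+u)/(1-u)$ gives $A\le4$. Suppose $u>1/2$. By (4) and (5),
$$\kappa|e^\sigma-1|=|1-e^{\mathrm i\varphi-\kappa\sigma}|\le|\varphi|+\kappa|\sigma|\le2\kappa(|\eta|+a).$$
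Thus $e^a\le C(1+|\eta|)$, and $e^A\le e^{2a}\le D$.

For all $u$, (4) gives $|\varphi|\ge s\min\{1,|\eta|\}^3/6$. Integrating $W'$ from $0$ to $\sigma$ yields
$$cs\delta^3\le|W(\sigma)-1|\le\tfrac12\kappa\beta|\sigma|^2e^A\le sA^2e^A,$$
so $1/A\le D$. Finally, $|\sigma|\le\sqrt2\,uA$ and
$$|d\sigma/d\eta|=\varphi'/|W'(\sigma)|\le4s/(\kappa A)=4u/A.$$

(iii) Put $\tau=1-t$. By (ii), $\beta\kappa\mu_0=sA^3e^{-a}/\pi\ge s/D$. On $[0,1]$ we have $\beta\kappa y\le\mu(y)\le2\beta\kappa e^{2A}y$. For $0\le\tau\le1$, the identity $\int_0^1\mu R=0$ therefore gives
$$1-Y(\tau)=\frac{\int_0^\tau\!\int_\tau^1\mu(y)\mu(z)\big(R(z)-R(y)\big)\,dz\,dy}{\int_0^1\mu}\ge\frac{\beta\kappa\mu_0}{6e^{2A}}\,\tau^2(1-\tau).$$
This proves (iii) for $t\le1$.

For $\tau\le0$, the formula for $B$ gives $B(\tau)\ge(a^2-b^2)|\tau|$. Hence $Y$ is increasing there. By (6), $1-Y(\tau)\ge s\tau^2/D$ on $[-1,0]$, which covers $1\le t\le2$.

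For $\tau<-1$, put $X=A|\tau|$. If $X\le10$, then $Y(\tau)\le Y(-1)\le e^{-sX/(10D)}$. If $X>10$, then
$$|W(\tau\sigma)|=e^{-sX}\,|1+\kappa(1-e^{\tau\sigma})|\le e^{-sX}\big(1+\min\{2\kappa,2sX\}\big)\le e^{-sX/2}.$$
The last step uses $\kappa\le2s$ when $s\le1/2$, and $sX>5$ otherwise. Both cases give (iii), because $X\ge f(t)/D$. ∎

The second estimate is an oscillatory integral bound of van der Corput type.

**Lemma 3.** *Let $F$ be continuously differentiable on $\mathbb R\setminus\{0\}$, with $|F|+|F'|\le\delta^5$. For integers $k,N\ge0$, let $I_N=\int_{\mathbb R}e^{\pm\mathrm i(N\varphi-k\psi)}F\,d\eta$. Then*
$$|I_N|\le\frac C{\sqrt{1+sN}}\qquad\text{and}\qquad\sum_{N\ge0}\frac{s\,|I_N|}{\sqrt{1+sN}}\le C.$$

*Proof.* Put
$$\nu=sN,\qquad L=\sqrt{1+\nu},\qquad \chi=\frac{(1+s)\eta^2}{1+\eta^2}\in[0,2],\qquad \Delta=\nu\chi-sk.$$
The derivative of $N\varphi-k\psi$ is $2\Delta/(1+s^2\eta^2)$. Split the integral using
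$$1=\frac{L^2}{L^2+\Delta^2}+\frac{\Delta^2}{L^2+\Delta^2},$$
and integrate the second part by parts on each half-line. The function $(1+s^2\eta^2)F$ and its derivative are bounded by $C\delta^3$, so the boundary terms vanish. Since $|\Delta'|\le CL^2$ and $\delta^3\le\chi|\chi'|$, we obtain
$$|I_N|\le C\int_0^2\chi\left(\frac{L^2}{L^2+\Delta^2}+\frac1{\sqrt{L^2+\Delta^2}}\right)d\chi.\tag{7}$$
This is at most $C(\min\{1,L/\nu\}+1/L)\le C/L$, which is the first claim.

For the sum, consider three ranges.

- If $\nu\le sk/4$, then $|\Delta|\ge sk/2$, and (7) gives $|I_N|\le C/(1+sk)$.
- If $sk/4<\nu<1+sk$, the first claim gives $|I_N|/L\le C/(1+sk)$.
- If $\nu\ge1+sk$, use $\chi\le(sk+|\Delta|)/\nu$ in the first term of (7) and $\chi\le2$ in the second. Integrating in $\Delta$ gives $|I_N|/L\le C\big(sk\,\nu^{-2}+\nu^{-3/2}\log(2+\nu)\big)$.

The values of $\nu$ have spacing $s\le1$, so each range contributes at most $C$. ∎

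**Error bound for the re-weighted model.** We can now improve (1).

**Theorem 1.** *There are absolute constants $q$ and $C_0$ such that the following holds. For every $k\ge1$, $u\in(0,1)$, mixed logit model, offer set $S$ with $u_{\max}(\bar S)\le u$, and $i\in S_0$,*
$$\big|\hat\pi_{k,u}(i,S)-\pi(i,S)\big|\le C_0\Big(\frac u{2-u}\Big)^k\pi(i,S).$$

*Proof.* By (2), we may fix one segment.

*Step 1: An integral for the error.* Move the contour defining $\omega_l$ from a large circle to $\Gamma$. The pole at $x=1$ contributes $\Phi(1)=1$, so
$$1-\omega_l=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{\Phi(x)\,x^{-l}}{x(1-x)}\,dx\qquad(l\ge0).$$
Taking expectations and using (5),
$$1-\mathbb E[\omega_K]=\frac1{2\pi}\int_{\mathbb R}\frac{\Phi(x)\,G(1/x)}{1-\beta x}\,\varphi'\,d\eta.\tag{8}$$

Put $p_j=\kappa v_j$ and $p_*=1-\sum_jp_j\ge0$. For $z=1/x$ and any complex $y$,
$$z+(1-z)e^{-y}=e^{\kappa y}\,W(\sigma-y)/W(\sigma).$$
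The integrand in (3) is a finite linear combination of decaying exponentials, and $\operatorname{Re}\sigma>0$. We may therefore rotate the path to $t=\kappa r\sigma$, $r\ge0$. This gives
$$G(1/x)=\kappa\sigma\int_0^\infty\Pi_r\,dr,\qquad \Pi_r=e^{-\kappa p_*r\sigma}\prod_j\frac{W((1-p_jr)\sigma)}{W(\sigma)}.\tag{9}$$

*Step 2: Separating the oscillation.* Define
$$g_t=\begin{cases}W((1-t)\sigma)/W(\sigma),&0\le t\le1/2,\\ W((1-t)\sigma),&t>1/2.\end{cases}$$
We claim that
$$|g_t|\le e^{-sf(t)/D},\qquad|\partial_\eta g_t|\le D\,sf(t)\,e^{-sf(t)/D}.\tag{10}$$
The first bound is Lemma 2(iii). For the second, recall that $|d\sigma/d\eta|\le uD$ and $u\kappa=s$. It is thus enough to show $|\partial_\sigma g_t|\le\kappa Df(t)e^{-sf(t)/D}$. For $t\le2$, the exponential factor is at least $e^{-2}$ and can be ignored.

Write $\tau=1-t$. For $|\tau|\le1$, Lemma 2(ii) and the formula $W''(z)=\kappa W'(z)-\kappa\beta e^{\beta z}$ give
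$$|W'(\tau\sigma)|\le\kappa D|\tau|,\qquad|\sigma W''(\tau\sigma)|\le\kappa D,\qquad|\sigma W'(\sigma)|\le D.$$

If $t\le1/2$, then
$$\partial_\sigma g_t=\frac{\tau W'(\tau\sigma)W(\sigma)-W(\tau\sigma)W'(\sigma)}{W(\sigma)^2}.$$
This expression vanishes at $\tau=1$, and its $\tau$-derivative has modulus at most $\kappa D$. Its modulus is therefore at most $\kappa Dt\le4\kappa Df(t)$.

If $1/2<t\le2$, then $|\partial_\sigma g_t|=|\tau W'(\tau\sigma)|\le\kappa D\tau^2\le2\kappa Df(t)$.

If $t>2$, put $X=A|\tau|$. Since $\beta=1+\kappa$, we have $\beta|1-e^{\tau\sigma}|\le2+2sX$. Hence
$$|\partial_\sigma g_t|\le\kappa|\tau|(2+2sX)e^{-sX}\le4\kappa f(t)e^{-sX/2}.$$
As $X\ge f(t)/D$, this proves (10).

Now let
$$N_r=\#\{j:p_jr>1/2\},\qquad V(r)=s\Big(p_*r+\sum_jf(p_jr)\Big).$$
Then $\Pi_r=e^{-\mathrm iN_r\varphi}\,g$, where $g=e^{-\kappa p_*r\sigma}\prod_jg_{p_jr}$. By Lemma 2(ii), the first factor of $g$ also satisfies (10), with $p_*r$ in place of $f(t)$. The product rule gives
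$$|g|+|\partial_\eta g|\le D(1+V)e^{-V/D}\le D(1+V)^{-3/2}.\tag{11}$$

*Step 3: Integration in $\eta$.* By (5), (8) and (9),
$$1-\mathbb E[\omega_K]=\frac{s\rho^k}{2\pi}\int_0^\infty\!\!\int_{\mathbb R}e^{\mathrm i(k\psi-N_r\varphi)}F_r\,d\eta\,dr,\qquad F_r=H_q\,\frac{\sigma}{e^\sigma-1}\,\frac{\varphi'}s\,g.$$
The function $z/(e^z-1)$ and its derivative are bounded on the half-strip $\operatorname{Re}z\ge0$, $|\operatorname{Im}z|\le\pi/2$. By (4), $\varphi'/s$ and its derivative are bounded by absolute constants. Also $|H_q|=(4\delta)^q$ and $|\partial_\eta H_q|\le4q(4\delta)^{q-1}$.

Since $D$ does not depend on $q$, we can fix an absolute $q$ so large that
$$|F_r|+|F_r'|\le C\delta^5(1+V(r))^{-3/2}.$$
This also justifies the order of integration above, because $V(r)=sr$ for large $r$.

We have $t\le4f(t)$ unless $1/2<t<2$. Therefore $sr\le4V+2sN_r$, and so $1+sr\le4(1+V)(1+sN_r)$. Lemma 3 now yields
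$$|1-\mathbb E[\omega_K]|\le C\rho^k\int_0^\infty\frac{s\,dr}{(1+V(r))\sqrt{1+sr}}.\tag{12}$$

*Step 4: Integration in $r$.* Let $P$ be a random variable equal to $p_j$ with probability $p_j$, and to $0$ with probability $p_*$. If $\bar p$ is a median of $P$, then
$$V(r)=sr\,\mathbb E\big[\min\{1,(1-Pr)^2\}\big]\ge\frac{sr}2\min\{1,(1-\bar pr)^2\}.$$
Put $y=sr$. If $\bar p=0$, then $V\ge y/2$, and the integral in (12) is at most $C$.

Otherwise, let $y_0=s/\bar p$. Outside $[y_0/2,2y_0]$ we have $V\ge y/8$, so that range contributes at most $C$. Inside, $V\ge(y-y_0)^2/(4y_0)$, so the contribution is at most
$$\sqrt{2/y_0}\int_{\mathbb R}\frac{dy}{1+(y-y_0)^2/(4y_0)}=2\sqrt2\,\pi.$$
Thus $|1-\mathbb E[\omega_K]|\le C_0\rho^k$ in every segment. ∎

With slightly different weights, Step 1 already gives explicit constants.

**Proposition 1.** *Suppose that $\rho<k/(k+1)$. There are weights $\omega_0,\dots,\omega_{k-1}$, depending only on $k$ and $u$, for which $\sum_{l<k}\omega_l\alpha_l(i,S)$ has relative error at most $8(k+1)(1-\rho)\rho^k$ whenever $u_{\max}(\bar S)\le u$.*

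*Proof.* Choose $\tilde u\in(u,1)$ with $\tilde\rho:=\rho(\tilde u)=(1+1/k)\rho$. Carry out the construction at $\tilde u$, marking its quantities with tildes, and use
$$\Phi=(\tilde\rho\tilde\zeta)^{k-1}\,\frac{x-\tilde u}{\tilde s}\,\frac4{(1+\tilde\xi)^2}.$$
Again $\Phi(1)=1$ and $\Phi=O(|x|^k)$, so (8) and (9) hold. Now
$$p_*\ge1-\frac{\tilde\kappa}\kappa=\frac1{(k+1)(1-\rho)}.$$
Parts (i) and (iii) of Lemma 2, applied in (9), give $|G(1/x)|\le\sqrt2/p_*$. By (4) and (8), the relative error is at most
$$\frac{\sqrt2\,\tilde\rho^{\,k-1}}{p_*}\cdot\frac4\pi\int_{\mathbb R}\Big(\frac1{1+\tilde s^2\eta^2}-\frac1{1+\eta^2}\Big)\frac{d\eta}{1+\eta^2}=\frac{2\sqrt2\,\tilde\rho^{\,k}}{p_*}.$$
Finally, $\tilde\rho^{\,k}\le e\rho^k$ and $2\sqrt2\,e<8$. ∎

At $u=1/2$, this bound is $\frac{16}3(k+1)3^{-k}$. It is below the bound $2^{-k}$ of (1) for all $k\ge11$.

Re-weighting is compatible with the re-scaling of Chung et al. (2016). Suppose that $\varepsilon=C_0\rho^k<1$ in Theorem 1. Dividing $\hat\pi_{k,u}(\cdot,S)$ by its sum over $S_0$ gives a probability vector with relative error at most $2\varepsilon/(1-\varepsilon)$. By (2), this vector is exact when the true model is a single MNL.

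The weights require an upper bound on $u_{\max}(\bar S)$. An intersection argument in the manner of Lepskii (1991) removes this requirement, at the cost of linearity.

**Corollary 1.** *There is a rule $\tilde\pi_k(i,S)$, depending only on $\alpha_0(i,S),\dots,\alpha_{k-1}(i,S)$, with the following property. If $S\ne\mathcal N$ and $\varepsilon=C_0\,\rho(u_{\max}(\bar S))^k<1$, then*
$$|\tilde\pi_k(i,S)-\pi(i,S)|\le\frac{2\varepsilon}{1-\varepsilon}\,\pi(i,S).$$

*Proof.* For $v\in(0,1)$, let
$$\mathcal I_v=\big\{y\in[0,1]:\ |\hat\pi_{k,u}(i,S)-y|\le C_0\rho(u)^k\,y\ \text{ for all }u\in[v,1)\big\}.$$
These sets are compact and nested. Let $\tilde\pi_k$ be the least point common to all the nonempty ones. By Theorem 1, the set with $v=u_{\max}(\bar S)$ contains $\pi=\pi(i,S)$, so it also contains $\tilde\pi_k$. Hence $|\tilde\pi_k-\pi|\le\varepsilon(\tilde\pi_k+\pi)$, which gives the claim. ∎

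### 2.3. Optimality of the Rate

A customer's *top-$k$ list* is the ordered list of her $k$ favorite alternatives in $\mathcal N\cup\{0\}$. Its distribution determines every $\lambda_{Ji}$ with $|J|<k$. The next result therefore applies to any approximation built from the $k$-attempt parameters.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that the following holds. Let $k\ge1$ and $u\in(0,1)$, let $n$ be sufficiently large in terms of $k$ and $u$, and let $S=\{1\}$. There are two mixed logit models, both with $u_{\max}(\bar S)\le u$, that have the same distribution of top-$k$ lists and whose choice probabilities satisfy*
$$\pi(1,S)-\pi'(1,S)\ge2c_0\Big(\frac u{2-u}\Big)^k.$$
*Hence every rule based on that distribution has absolute error, and therefore relative error, at least $c_0\rho^k$ on one of the two models.*

*Proof. Step 1: A signed identity.* Suppose that $N$ unavailable products have weight $u/N$ each and that $S_0$ has weight $s$. Then $P(K\ge l)$ equals
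$$Q_N(l)=\prod_{j=0}^{l-1}\frac{N-j}{\beta N-j}\quad(l\le N),\qquad Q_N(l)=0\quad(l>N).$$
The case $N=0$ means $K=0$. We will find finitely many nonzero real numbers $c_N$ such that
$$\sum_Nc_NQ_N(l)=1\quad(0\le l\le k),\qquad\sum_N|c_N|\le C\rho^{-k}.\tag{13}$$

Regard $Z_l=x^l/(1-\beta x)$ on $\Gamma$ as a function of $\varphi$. It is integrable by (5), because $\Gamma$ is rectifiable. Its $N$th Fourier coefficient is
$$\frac1{2\pi\mathrm i}\oint_\Gamma\frac{x^l\,w(x)^{-N}}{x(1-x)}\,dx.$$
This vanishes for $N<l$. For $N\ge l$, the residue at zero gives
$$u^Ns^{\kappa N}\binom{\beta N-l}{N-l}=b_NQ_N(l),\qquad b_N:=u^Ns^{\kappa N}\binom{\beta N}N.$$
We have $b_0=1$. For $N\ge1$, Stirling's formula gives
$$b_N^2\le\frac{C(1+\beta N)}{(1+N)(1+\kappa N)}\le\frac C{u+sN}\le\frac{2C}{1+sN}.\tag{14}$$

For $l\le k$, the function $Z_l\,\zeta^{1-k}H_6$ is bounded and holomorphic in the half-plane $\operatorname{Re}\xi>0$. Indeed, it is $O(|x|^{l-k})$ at $x=\infty$, and it tends to zero at $x=u$ by Lemma 1. Poisson's formula at $\xi=1$ gives
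$$-\frac{\rho^{k-1}}\kappa=\frac1\pi\int_{\mathbb R}Z_l\,e^{-\mathrm i(k-1)\psi}\frac{H_6}{1+\eta^2}\,d\eta.\tag{15}$$
Define
$$c_N=-\frac{\kappa\rho^{1-k}b_N}{\pi}\int_{\mathbb R}e^{\mathrm i(N\varphi-(k-1)\psi)}\frac{H_6}{1+\eta^2}\,d\eta.$$
Since $\kappa\rho\le s$, Lemma 3 and (14) give $\sum_N|c_N|\le C\rho^{-k}$.

The Fejér means of $Z_l$ converge in $L^1(d\varphi)$, and $H_6/((1+\eta^2)\varphi')$ is bounded. Substituting these means in (15) and passing to the limit gives $\sum_Nc_NQ_N(l)=1$. Taking real parts preserves both statements in (13).

The vectors $(Q_N(0),\dots,Q_N(k))$ for $0\le N\le k$ form a triangular basis of $\mathbb R^{k+1}$. We can therefore discard a distant tail of the series and restore the identities by an arbitrarily small change in $c_0,\dots,c_k$. This proves (13) with finite support.

*Step 2: Two nearly indistinguishable mixtures.* Take $n-1\ge k$, and $n-1\ge N$ whenever $c_N\ne0$. For $i\in\{0,1\}$ and $\epsilon>0$, define a mixed logit model $\mathcal M_{N,i}$ as follows. Choose $N$ products of $\bar S$ uniformly at random and give each weight $u/N$. Give the other products of $\bar S$ weight $\epsilon$, alternative $i$ weight $s+\kappa n\epsilon$, and alternative $1-i$ weight $\epsilon^2$. After normalization, every segment puts weight at most $u$ on $\bar S$.

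Let $\epsilon\to0$. Alternative $1-i$ is ranked last with probability tending to one, and $P(K\ge l)\to Q_N(l)$. By symmetry, the order of $\bar S$ is uniform and independent of $K$. The top-$k$ distribution therefore tends to
$$\sum_{l<k}\big(Q_N(l)-Q_N(l+1)\big)\mathcal R_{l,i}+Q_N(k)\,\mathcal R.$$
Here $\mathcal R$ is uniform on lists from $\bar S$, and $\mathcal R_{l,i}$ is uniform on lists with $i$ in position $l+1$ and all other entries from $\bar S$. By (13), the $c_N$-weighted sum of these limits equals $\mathcal R$ for both values of $i$.

Write $c_N=c_N^+-c_N^-$ for the positive and negative parts, and consider the unnormalized mixtures
$$\sum_N\big(c_N^+\mathcal M_{N,1}+c_N^-\mathcal M_{N,0}\big)\qquad\text{and}\qquad\sum_N\big(c_N^+\mathcal M_{N,0}+c_N^-\mathcal M_{N,1}\big).$$
Each has total mass $\sum_N|c_N|$. The difference $e_\epsilon$ between their top-$k$ measures tends to zero. The difference between their masses of buyers of product 1 tends to $\sum_Nc_N=1$.

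*Step 3: Exact agreement.* Consider the differences between top-$k$ distributions of MNL models that have positive weights and put weight at most $u$ on $\bar S$. They span a finite-dimensional space, which contains $e_\epsilon$. Fix a basis of such differences $T_j-T_j'$. Then $e_\epsilon=\sum_jt_j(T_j-T_j')$, with every $t_j\to0$.

Add the segments $t_j^+T_j'+t_j^-T_j$ to the first mixture and $t_j^+T_j+t_j^-T_j'$ to the second. Their top-$k$ measures now agree exactly, and the added mass tends to zero. After normalization, the difference in purchase probabilities tends to $1/\sum_N|c_N|\ge\rho^k/C$. A sufficiently small $\epsilon$ proves the theorem. ∎

The hard instances exploit the fact that customers search without replacement. Under search with replacement, $K$ would be geometric in each segment, and the weights would only need to control a polynomial on the interval $[0,u]$. Here they must control it on the region bounded by $\Gamma$.

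## 3. Assortment Optimization

Let $r_i\ge0$ be the revenue of product $i$, and let $x_i\in\{0,1\}$ indicate whether it is offered. For fixed $k$ and $u$, the weights $\omega_l$ are constants. Maximizing revenue under the re-weighted model is then the mixed integer linear program
$$\max\ \sum_{i\in\mathcal N}r_i\sum_{J\subseteq\mathcal N\setminus\{i\},\ |J|<k}\omega_{|J|}\,\lambda_{Ji}\,y_{Ji}$$
$$\text{s.t.}\quad0\le y_{Ji}\le x_i,\qquad y_{Ji}\le1-x_j\ \ (j\in J),\qquad y_{Ji}\ge x_i-\sum_{j\in J}x_j.$$
Any linear business constraints on $x$ may be added. This is the linearization that Chung et al. (2016) use for two attempts, written for general $k$ with new objective coefficients. It forces $y_{Ji}=x_i\prod_{j\in J}(1-x_j)$, whatever the signs of the weights.

**Corollary 2.** *Suppose that every feasible $S$ satisfies $u_{\max}(\bar S)\le u$, and that $\varepsilon=C_0\rho^k<1$. Under the true model, an optimal solution of the program earns at least $(1-\varepsilon)/(1+\varepsilon)$ times the optimal feasible revenue.*

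*Proof.* Let $\mathrm{Rev}$ and $\widehat{\mathrm{Rev}}$ be the true and approximate revenues, with maximizers $S^*$ and $\hat S$. By Theorem 1,
$$(1+\varepsilon)\mathrm{Rev}(\hat S)\ge\widehat{\mathrm{Rev}}(\hat S)\ge\widehat{\mathrm{Rev}}(S^*)\ge(1-\varepsilon)\mathrm{Rev}(S^*).\qquad∎$$

## 4. Concluding Remarks

For mixed logit models with $u_{\max}(\bar S)\le u$ and no limit on the numbers of products and segments, the optimal worst-case error from top-$k$ data is $(u/(2-u))^k$, up to absolute constants. A fixed re-weighting of the attempts attains it. A smaller error may be possible when there are few products or few segments. Like (1), our bounds treat the parameters as exactly known. We have not studied the effect of sampling error on the re-weighted model or tested it numerically.
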